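# Multiple kernel learning of a rough truth: The price of convexity and the gain from random weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse multiple kernel learning (MKL) when the components of the truth are rougher than the kernels, that is, when the smoothness index $q$ of Suzuki and Sugiyama is negative. For one kernel, such misspecification is known to be compatible with the minimax rate. We show that for $d$ active kernels it costs a power of $d$, even if the support is known and the restricted eigenvalue is bounded below. The lower bound holds simultaneously for all symmetric, convex, monotone penalties of the empirical and RKHS norms, and $\ell_1$-regularization matches it. Giving each kernel its own fixed convex penalty does not help. In contrast, $\ell_1$-regularization with *random*, heavy-tailed kernel weights attains the minimax rate, and so does a symmetric nonconvex penalty.

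## 1. Introduction

Multiple kernel learning fits a sum of functions from $M$ reproducing kernel Hilbert spaces (RKHSs) and penalizes the norms of the summands. When only $d$ summands of the truth are nonzero, fast learning rates were obtained by Meier, van de Geer and Bühlmann (2009), Koltchinskii and Yuan (2010) and Raskutti, Wainwright and Yu (2012).

Suzuki and Sugiyama (2013) brought the smoothness of the truth into this theory. Let the eigenvalues of each kernel decay like $j^{-1/s}$. Let the truth have smoothness $q$ and lie in an $\ell_p$-mixed-norm ball of radius $d^{1/p}r$. For $n$ samples, put
$$
\tilde s=\frac{s}{1+q},\qquad \rho(z)=\Big(\frac zn\Big)^{1/(1+\tilde s)}(dr)^{2\tilde s/(1+\tilde s)} .
$$
Apart from a selection term $d\log(M)/n$, their rate is $\rho(d^{1-\tilde s})$, and it is minimax optimal. They proved it for elastic-net MKL when $0\le q\le1$ and $p\ge2$, and for $L_1$-MKL when $q=0$ and $p\ge1$.

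They also remarked that correct specification can be relaxed. For one kernel this is well supported: under their sup-norm assumption, regularized least squares remains optimal for $-1<q<0$ [Steinwart, Hush and Scovel (2009), Fischer and Steinwart (2020)]. We show that their rate nevertheless cannot be extended to any $q<0$ by a symmetric convex penalty. Two different rates appear:
$$
\rho_{\rm cvx}=\rho(d^{1-s}),\qquad \rho_*=\rho(G(d)),\qquad\text{where } G(x)=1+\int_1^x t^{-\tilde s}\,dt .
$$
If $\tilde s<1$, then $\rho_*\asymp\rho(d^{1-\tilde s})$ and $\rho_{\rm cvx}/\rho_*\asymp d^{|q|s/(1+q+s)}$. For example, take second-order Sobolev kernels, components with one derivative, and $r=1$. Then $\rho_*\asymp d\,n^{-2/3}$, whereas $\rho_{\rm cvx}=d^{7/6}n^{-2/3}$.

We establish the following for every $-1<q<0$.

(a) The best rate of symmetric convex MKL is $\rho_{\rm cvx}$. A single truth defeats all such penalties at once, so choosing the penalty from the data does not help.

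(b) The same lower bound holds if each kernel has its own convex penalty, chosen with knowledge of the input distribution.

(c) The minimax rate is $\rho_*$. For $p\ge2$ it is attained by $L_1$-MKL with independent random weights. By (b), no fixed choice of weights attains it. A symmetric nonconvex penalty attains it for all $p\ge1$.

**Table 1.** Worst-case rates over incoherent dictionaries, when the selection term is negligible.

| | Penalty | Smoothness | Ball | Rate | Minimax |
|---|---|---|---|---|---|
| Suzuki–Sugiyama | $\ell_1$ | $q=0$ | $p\ge1$ | $\rho(d^{1-s})$ | yes |
| | elastic-net | $0\le q\le1$ | $p\ge2$ | $\rho(d^{1-\tilde s})$ | yes |
| This paper | best symmetric convex | $-1<q<0$ | $p\ge1$ | $\rho_{\rm cvx}$ | no |
| | best fixed kernel-wise convex | $-1<q<0$ | $p\ge1$ | $\rho_{\rm cvx}$ | no |
| | $\ell_1$ with random weights | $-1<q<0$ | $p\ge2$ | $\rho_*$ | yes |
| | symmetric nonconvex | $-1<q<0$ | $p\ge1$ | $\rho_*$ | yes |

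## 2. Preliminaries

### 2.1. Formulation

We observe $n\ge3$ i.i.d. pairs with $x_i\sim\Pi$ and $y_i=f^*(x_i)+\varepsilon_i$. The norm of $L_2(\Pi)$ is $\|\cdot\|$, and $\|\cdot\|_n$ is its empirical version. A *dictionary* consists of $\Pi$ and RKHSs $\mathcal H_1,\dots,\mathcal H_M$, where $M\ge d\ge2$. An element $f=(f_m)$ of $\mathcal H=\bigoplus_m\mathcal H_m$ also denotes the function $\sum_mf_m$.

We consider the estimators
$$
\hat f\in\operatorname*{argmin}_{f\in\mathcal H}\ \|y-f\|_n^2+\Psi\big((\|f_m\|_n,\|f_m\|_{\mathcal H_m})_{m=1}^M\big).\tag{1}
$$
A function on a nonnegative orthant is *admissible* if it is finite, convex and nondecreasing in each coordinate. We call $\Psi$ *symmetric* if it is invariant under permutations of the $M$ pairs. Symmetric admissible penalties include $\ell_p$-MKL for $p\ge1$ and sorted $\ell_1$ penalties. They also include the family
$$
\sum_m\big(\lambda_1\|f_m\|_n+\lambda_2\|f_m\|_{\mathcal H_m}+\lambda_3\|f_m\|_{\mathcal H_m}^2\big)
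$$
of Suzuki and Sugiyama, in which $\lambda_3=0$ gives $L_1$-MKL.

### 2.2. Notation and assumptions

Let $(\mu_{j,m},\phi_{j,m})$ be the positive eigenvalues and orthonormal eigenfunctions of the integral operator $T_m$ of the $m$th kernel.

**Assumption 1 (Basic assumption).** Each $\mathcal H_m$ is separable and has a bounded measurable kernel. Moreover, $\mathrm E[e^{t\varepsilon_i}\mid x_i]\le e^{t^2/2}$ for all real $t$.

**Assumption 2 (Spectral and sup-norm assumption).** There are $0<s<1$ and $C_0$ such that $\mu_{j,m}\le C_0j^{-1/s}$ and $\|g\|_\infty\le C_0\|g\|^{1-s}\|g\|_{\mathcal H_m}^s$ for all $j$, $m$ and $g\in\mathcal H_m$.

Fix $-1<q<0$ and write $\theta=1+q$. For $f_m=\sum_ja_{j,m}\phi_{j,m}$, let
$$
[f_m]_q^2=\sum_j\mu_{j,m}^{-\theta}a_{j,m}^2 .
$$
For $q\ge0$ this would be $\|g_m\|_{\mathcal H_m}^2$ in the convolution assumption $f_m=T_m^{q/2}g_m$. Let $\mathcal F_p(r)$ consist of the sums with at most $d$ nonzero components and $\|([f_m]_q)_m\|_{\ell_p}\le d^{1/p}r$. Then $\mathcal F_\infty(r)\subset\mathcal F_2(r)\subset\mathcal F_1(r)$.

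Let $I_0$ be the support of $f^*$. The restricted eigenvalue $\beta_b$ is the largest $\beta$ such that $\|f\|^2\ge\beta^2\sum_{m\in I_0}\|f_m\|^2$ for all $f\in\mathcal H$ with $\sum_{m\notin I_0}\|f_m\|\le b\sum_{m\in I_0}\|f_m\|$. All our examples satisfy the stronger incoherence condition
$$
\|f\|^2\ge\beta^2\sum_{m=1}^M\|f_m\|^2\qquad(f\in\mathcal H)\tag{2}
$$
with $\beta^2=1/2$. They also satisfy Assumptions 1 and 2, with $C_0$ depending only on $s$.

Constants denoted by $c$ or $C$ are positive and depend only on $s,q,C_0,\beta$. We often use the identity
$$
\rho(z)=\tau d^2r^2=z\tau^{-\tilde s}/n,\qquad\text{where }\tau=\rho(z)/(dr)^2 .\tag{3}
$$

## 3. Convergence rate analysis

### 3.1. The lower bound for convex MKL

The example is an additive model on $[0,1]^M$. Every coordinate carries the truncated Sobolev kernel
$$
\sum_{j\le D}j^{-1/s}\phi_j(t)\phi_j(t'),\qquad\phi_j(t)=\sqrt2\cos(\pi jt),
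$$
where $D$ is chosen in the proof. The coordinates are divided into independent *blocks*. With probability $1/2$, the coordinates in a block are independent and uniform. Otherwise they all equal one uniform variable. Different blocks give orthogonal spaces, and within a block $B$,
$$
\Big\|\sum_{m\in B}f_m\Big\|^2=\frac12\sum_{m\in B}\|f_m\|^2+\frac12\int_0^1\Big(\sum_{m\in B}f_m(t)\Big)^2dt .\tag{4}
$$
Hence (2) holds.

**Theorem 1 (Lower bound for convex MKL).** *Let $d=2d_0$ be even. Let the noise be Rademacher or standard Gaussian, independent of the inputs. There are $C_1$ and $c$ such that the following statements hold whenever*
$$
C_1\frac{d\log n}{n}\le\rho_{\rm cvx}\le dr^2,\qquad C_1Md^{s-1}\rho_{\rm cvx}\log n\le1 .\tag{5}
$$

*(i) Let $M=d$, with one block of size $d_0$ and $d_0$ blocks of size one. There is $f^*\in\mathcal F_\infty(r)$ such that, with probability at least $1-2/n$,*
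$$
\|\hat f-f^*\|^2\ge c\rho_{\rm cvx}\tag{6}
$$
*simultaneously for all symmetric admissible $\Psi$ and all minimizers in (1).*

*(ii) Let $M=d_0(d_0+1)$, with all blocks of size $d_0$. For any nonrandom admissible functions $\Psi_1,\dots,\Psi_M$ of two variables, there is $f^*\in\mathcal F_\infty(r)$ with the following property. With probability at least $1-2/n$, (6) holds simultaneously for all $\lambda\ge0$ and all minimizers with penalty $\lambda\sum_m\Psi_m(\|f_m\|_n,\|f_m\|_{\mathcal H_m})$.*

The proof is in Appendix B. For fixed $r$ and large $n$, condition (5) allows $d$ to grow as a power of $n$. In the Sobolev example of Section 1, part (i) covers $d\le n^a$ for every $a<8/17$. In that part all kernels are active, so the loss is unrelated to kernel selection.

### 3.2. Matching upper bounds

Put $\xi(N)^2=(N+\log(Mn))/n$ and $\Lambda=\log^3(n)\log(Mn)$. Given $N_1,\dots,N_M>0$, *weighted $L_1$-MKL* uses the penalty
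$$
\kappa\sum_m\xi(N_m)\big(\|f_m\|_n+N_m^{-1/(2s)}\|f_m\|_{\mathcal H_m}\big).\tag{7}
$$
Here $N_m$ acts as the effective dimension allowed to kernel $m$.

*Nonconvex MKL* minimizes $\|y-f\|_n^2+\kappa\Gamma(f,N)$ over $f\in\mathcal H$ and positive integers $N_m$, where
$$
\Gamma(f,N)=\sum_{m:f_m\ne0}\big(\xi(N_m)^2+N_m^{-1/s}\|f_m\|_{\mathcal H_m}^2\big),
\quad\text{subject to}\quad\Lambda\sum_{m:f_m\neq0}\xi(N_m)^2\le c_0 .
$$
Without the constraint, eliminating $N_m$ leaves a penalty of order $\log(Mn)/n+n^{-1/(1+s)}\|f_m\|_{\mathcal H_m}^{2s/(1+s)}$ for each active kernel.

**Theorem 2 (Convergence rates).** *Let Assumptions 1 and 2 hold. Consider the following three cases.*

*(i) ($L_1$-MKL) Let $f^*\in\mathcal F_1(r)$, $\beta_{16}\ge\beta$ and $\rho=\rho_{\rm cvx}$. Use (7) with $N_m=n\rho/d$.*

*(ii) (Random weights) Let $f^*\in\mathcal F_2(r)$, $\beta_{16\sqrt d}\ge\beta$ and $\rho=\rho_*$. Draw i.i.d. uniform $U_m\in(0,1)$ independently of the sample, and use (7) with*
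$$
K_m=\max(1,dU_m),\qquad N_m=n\rho\,\max\big\{K_m^{-\tilde s}/G(d),\ 1/d\big\}.
$$

*(iii) (Nonconvex MKL) Let $f^*\in\mathcal F_1(r)$, assume (2), and let $\rho=\rho_*$.*

*Put $\bar\rho=\rho+d\log(Mn)/n$. There are constants $\kappa,c_0,c,C$ such that, in each case and for every $t\ge1$ with $t\Lambda\bar\rho\le c$,*
$$
\|\hat f-f^*\|^2\le Ct\bar\rho\qquad\text{with probability at least }1-1/t-3/n .
$$

In (ii) the probability includes the weights. Its eigenvalue condition is implied by the condition $\beta_{16(1+\sqrt d)}\ge\beta$ that Suzuki and Sugiyama give for the elastic net.

The proof is in Appendix C. Its main ingredient is the following approximation, in which a few randomly chosen kernels carry the high frequencies of all the others.

**Lemma 3 (Random truncation).** *Let $r_m=[f_m^*]_q$, $\tau>0$ and $0<w_m\le1$ for $m\in I_0$. Put $K_m=\max(1,U_m/w_m)$ with independent uniform $U_m$. Then $\mathrm EK_m^{-\tilde s}=w_mG(1/w_m)$. Moreover, there is $h\in\mathcal H$, depending on $(K_m)$ and supported in $I_0$, with*
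$$
\mathrm E\Big[\|h-f^*\|^2+\sum_{m\in I_0}(\tau K_m)^{1/\theta}\|h_m\|_{\mathcal H_m}^2\Big]\le\tau\Big(\sum_{m\in I_0}r_m\Big)^2+2\tau\sum_{m\in I_0}\frac{r_m^2}{w_m}.
$$

*Proof.* The first claim is a direct integration. Let $a_{j,m}$ be the coefficients of $f_m^*$. If $\mu_{j,m}^\theta\ge\tau$, the event $A_{j,m}=\{\tau K_m\le\mu_{j,m}^\theta\}$ has probability $\pi_{j,m}=\min(1,w_m\mu_{j,m}^\theta/\tau)$. Define
$$
h_m=\sum_{j:\ \mu_{j,m}^\theta\ge\tau}\frac{\mathbf 1_{A_{j,m}}}{\pi_{j,m}}\,a_{j,m}\phi_{j,m}.
$$
Then $\|\mathrm Eh-f^*\|\le\sqrt\tau\sum_mr_m$. The $h_m$ are independent, so
$$
\mathrm E\|h-\mathrm Eh\|^2=\sum_{m,j}a_{j,m}^2(\pi_{j,m}^{-1}-1)\le\tau\sum_mr_m^2/w_m .
$$
On $A_{j,m}$ we have $K_m\le\pi_{j,m}/w_m$. Since $1/\theta>1$, on this event
$$
(\tau K_m)^{1/\theta}\mu_{j,m}^{-1}\le\tau K_m\mu_{j,m}^{-\theta}\le\tau\pi_{j,m}\mu_{j,m}^{-\theta}/w_m .
$$
Multiply by $a_{j,m}^2\mathbf 1_{A_{j,m}}/\pi_{j,m}^2$, take expectations and sum over $j$. This gives $\mathrm E[(\tau K_m)^{1/\theta}\|h_m\|_{\mathcal H_m}^2]\le\tau r_m^2/w_m$. ∎

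### 3.3. Minimax learning rate

The rate in Theorem 2(ii) and (iii) cannot be improved.

**Theorem 4.** *Let the noise be standard Gaussian and let $\rho_*\le cdr^2$ for a small constant $c$. There is a dictionary with $M=d$, satisfying Assumptions 1 and 2 and condition (2), such that*
$$
\inf_{\hat f}\ \sup_{f^*\in\mathcal F_\infty(r)}\mathrm P\big(\|\hat f-f^*\|^2\ge c\rho_*\big)\ge\tfrac12 .
$$
*The infimum runs over all estimators, including randomized ones.*

The proof is in Appendix D. Both lower bounds extend to larger $M$ by appending zero kernels.

## 4. Comparison with existing bounds

Koltchinskii and Yuan (2010) and Tan and Zhang (2019) proved oracle inequalities that allow a misspecified truth and kernel-specific weights. Lemma 6 below is a variant of these, and we claim no novelty for its method. Such inequalities leave open which weights are best and whether any fixed weights are minimax optimal. Theorems 1 and 2 answer both questions.

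Suzuki (2018) compared upper bounds for general mixed norms, and found $\ell_1$ best among the isotropic ones for kernels of equal complexity. For $q<0$, our results give a corresponding statement about the actual worst-case error. Suzuki (2012) analyzed a Bayesian variant of MKL, which is not defined by (1).

Yuan and Zhou (2016) argued heuristically that mixed $\ell_1$ penalties are suboptimal on certain $\ell_p$-balls with $p<1$. Our obstruction already occurs for $p=\infty$. In linear regression, barriers for whole classes of penalties were proved by Zhang, Wainwright and Jordan (2017) and Celentano and Montanari (2022). The former use designs with a vanishing restricted eigenvalue, and the latter work in proportional asymptotics.

Three of our ingredients have precedents. Lemma 3 is a multiscale form of Maurey's sampling argument [Pisier (1981)]. Meinshausen and Bühlmann (2010) used random penalty weights to stabilize variable selection. The exponent $2s/(1+s)$ appears for a single kernel in Mendelson and Neeman (2010). To our knowledge, the polynomial gap between fixed and random weights in MKL is new.

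## 5. Discussion about the role of randomization

The high frequencies of dependent components can add up, so their sum matters even when each is negligible. A few weakly smoothed kernels suffice to recover the sum. However, a symmetric convex penalty that permits a large RKHS norm on a few kernels also permits the same total norm spread over all of them. All kernels then fit noise.

Fixed weights can single out a few kernels, but the truth may be supported on exactly those. With random weights, a given support contains few weakly smoothed kernels, while a large group of dependent kernels is likely to contain some.

Dependence is essential for this effect. Suppose the RKHSs are orthogonal in $L_2(\Pi)$ and $f^*\in\mathcal F_2(r)$. Take $z=d^{1-\tilde s}$ in (3) and $N_m=(d\tau)^{-\tilde s}$, and let $h$ keep the coefficients with $\mu_{j,m}^\theta\ge d\tau$. Lemma 6 then gives the rate $\rho(d^{1-\tilde s})$ for ordinary $L_1$-MKL.

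Our results have some limits. The rank $D$ of the hard kernels depends on $n,d,r$, although the constants in the assumptions do not. The weights in Theorem 2(i) and (ii) use $d,r,q$. Nonconvex MKL needs none of these, but we give no efficient algorithm for it. Finally, Theorem 1 concerns penalties that see a component only through its two norms.

## 6. Conclusion

The endpoint $q=0$ in the theory of Suzuki and Sugiyama is sharp. Below it, symmetric convex penalties and fixed kernel-wise convex penalties miss the minimax rate by the factor $(d^{1-s}/G(d))^{1/(1+\tilde s)}$. Their trade-off between sparsity and smoothness therefore continues past $\ell_1$: a rough truth calls for a nonconvex penalty, or for a convex one whose symmetry is broken at random.

## Appendix A: Concentration

We use four published inequalities.

**(F1)** [Oliveira (2010), Lemma 1 and the remark after it.] Let $\Phi_i$ be i.i.d. in a separable Hilbert space, with $\|\Phi_i\|^2\le B$ and $\|\mathrm E\,\Phi_1\otimes\Phi_1\|\le1$. Then $\|n^{-1}\sum_i\Phi_i\otimes\Phi_i-\mathrm E\,\Phi_1\otimes\Phi_1\|\le1/64$ with probability at least $1-4n^2e^{-cn/B}$.

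**(F2)** [Hsu, Kakade and Zhang (2012).] Suppose $\mathrm Ee^{a^\top\varepsilon}\le e^{|a|^2/2}$ for all vectors $a$, and $\Sigma\succeq0$. Then $\mathrm P(\varepsilon^\top\Sigma\varepsilon>2\operatorname{tr}\Sigma+3\|\Sigma\|u)\le e^{-u}$.

**(F3)** [Rudelson and Vershynin (2013).] For i.i.d. Rademacher or standard Gaussian entries,
$$
\mathrm P(|\varepsilon^\top\Sigma\varepsilon-\operatorname{tr}\Sigma|>u)\le2\exp\big(-c\min\{u^2/\|\Sigma\|_F^2,\ u/\|\Sigma\|\}\big).
$$

**(F4)** [Srebro, Sridharan and Tewari (2010), Theorem 1, for the squared loss.] Suppose $g^2\le B$ for all $g\in\mathcal G$. Let $\mathcal R=\sup_{x_1,\dots,x_n}\mathrm E\sup_{g\in\mathcal G}|n^{-1}\sum_i\sigma_ig(x_i)|$ with Rademacher signs $\sigma_i$. With probability at least $1-1/n$, all $g\in\mathcal G$ satisfy
$$
\|g\|^2\le2\|g\|_n^2+C(\mathcal R^2\log^3n+B\log(n)/n).
$$

For $g\in\mathcal H_m$, put $|g|_{m,N}^2=\|g\|^2+N^{-1/s}\|g\|_{\mathcal H_m}^2$.

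**Lemma 5.** *Let Assumptions 1 and 2 hold. Fix a list of at most $Mn$ pairs $(m,N)$, each with $\Lambda\xi(N)^2\le c$. With probability at least $1-3/n$, the following hold for all listed pairs and all $g,g_m\in\mathcal H_m$:*
$$
\big|\|g\|_n^2-\|g\|^2\big|\le\tfrac1{64}|g|_{m,N}^2,\qquad|\langle\varepsilon,g\rangle_n|\le C\xi(N)|g|_{m,N},\tag{8}
$$
$$
\Big\|\sum_mg_m\Big\|^2\le2\Big\|\sum_mg_m\Big\|_n^2+C\Lambda\Big(\sum_m\xi(N_m)|g_m|_{m,N_m}\Big)^2 .\tag{9}
$$

*Proof.* Assumption 2 gives $\|g\|_\infty\le C_0\sqrt N|g|_{m,N}$. In the Hilbert norm $|\cdot|_{m,N}$, evaluation at $x$ is therefore represented by a vector $\Phi(x)$ of squared norm at most $C_0^2N$. Its second moment operator has norm at most one. Now (F1) and a union bound give the first part of (8), with failure probability at most $1/n$.

Let $\Sigma=n^{-2}(\langle\Phi(x_i),\Phi(x_l)\rangle)_{i,l}$. The functional $\langle\varepsilon,\cdot\rangle_n$ has squared norm $\varepsilon^\top\Sigma\varepsilon$. We always have $\operatorname{tr}\Sigma\le C_0^2N/n$, and on the preceding event $\|\Sigma\|\le2/n$. Apply (F2) conditionally on the inputs, with $u=2\log(Mn)$, to obtain the second part.

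For (9), let $\mathcal G$ be the convex hull of the listed balls $\{g:\xi(N)|g|_{m,N}\le1\}$. Its members satisfy $g^2\le C_0^2n$. For arbitrary inputs, $\|\Sigma\|\le\operatorname{tr}\Sigma\le C_0^2\xi(N)^2$. Thus (F2) and a union bound give $\mathcal R^2\le C\log(Mn)$. Apply (F4) and use homogeneity. ∎

## Appendix B: Proof of Theorem 1

**Step 0: Assumptions.** Consider any kernel with eigenvalues $j^{-1/s}$, $j\le D$, and eigenfunctions bounded by $\sqrt2$. Splitting the expansion of $g$ at an integer $L\ge1$ gives
$$
\|g\|_\infty\le C\big(L^{1/2}\|g\|+L^{(1-1/s)/2}\|g\|_{\mathcal H_m}\big).
$$
The choice $L=\lceil(\|g\|_{\mathcal H_m}/\|g\|)^{2s}\rceil$ verifies Assumption 2, uniformly in $D$.

**Step 1: The truth.** Put
$$
J=\lfloor c_1n\rho_{\rm cvx}/d\rfloor,\qquad\delta=\sqrt{J/n},\qquad\gamma_0=\delta J^{-1/(2s)},\qquad D=\lceil C_2d_0^sJ\rceil .
$$
We choose $C_2\ge1$ large, then $c_1\le1$ small, and then $C_1$ large. The constants $C_3,C_4$ below depend only on $s$, and not on these choices.

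Let $B$ be a block of size $d_0$. Let $S$ contain one index from each of the other $d_0$ blocks. Define
$$
f_m^*=\delta\phi_1\ \ (m\in S),\qquad f_m^*=d_0^{-1/2}\delta\phi_D\ \ (m\in B),\qquad f_m^*=0\ \text{ otherwise}.
$$
In case (i) this specifies $f^*$.

In case (ii), normalize $\Psi_m(0,0)=0$ and let
$$
\mathcal T_m=\{\lambda\ge0:\ \lambda\Psi_m(u,v)\ge\gamma_0v-C_3\delta^2\text{ for all }u,v\ge0\}.
$$
These sets are upward closed, so they are totally ordered by inclusion. In each block select an index with the smallest set. Let $B$ be a block whose selected set is largest, and let $S$ consist of the other selected indices. This choice is nonrandom, and
$$
\mathcal T_{m'}\subseteq\mathcal T_m\qquad(m'\in S,\ m\in B).\tag{10}
$$

We check that $f^*\in\mathcal F_\infty(r)$. For $m\in S$, (5) gives $[f_m^*]_q^2=\delta^2\le r^2$. Identity (3) with $z=d^{1-s}$ gives $\delta^2\le c_1\tau dr^2$ and $J^{1/\tilde s}\le d^{-\theta}/\tau$. For $m\in B$ we therefore have
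$$
[f_m^*]_q^2=\delta^2D^{1/\tilde s}/d_0\le2c_1(2C_2)^{1/\tilde s}r^2\le r^2 .
$$

**Step 2: An event that does not depend on the penalty.** By (5), the ratios $J/\log n$ and $n/(MD\log n)$ exceed any given constant once $C_1$ is large. By (2), $\|f\|_\infty^2\le4MD\|f\|^2$ on $\mathcal H$. So (F1) gives, with probability at least $1-1/n$,
$$
\big|\|f\|_n^2-\|f\|^2\big|\le\|f\|^2/64\qquad(f\in\mathcal H).\tag{11}
$$
Put $z_{j,m}=n^{-1/2}\sum_i\varepsilon_i\phi_j(x_i^{(m)})$. Condition on inputs satisfying (11). By (F3), the sub-Gaussian tail bound and a union bound, with probability at least $1-1/n$,
$$
|z_{1,m}|\le0.01\sqrt J,\qquad\frac{J'}2\le\sum_{j\le J'}z_{j,m}^2\le2J'\qquad(m\le M,\ J\le J'\le D).\tag{12}
$$
The rest of the proof is deterministic, given (11) and (12).

For an integer $L\ge1$, dyadic summation gives $\sum_{LJ<j\le D}j^{-1/s}z_{j,m}^2\le C(LJ)^{1-1/s}$. Split $g\in\mathcal H_m$ at frequency $LJ$ and apply the Cauchy–Schwarz inequality to both parts. For $L$ large in terms of $s$, this yields
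$$
2|\langle\varepsilon,g\rangle_n|\le C\delta\|g\|+\tfrac12\gamma_0\|g\|_{\mathcal H_m}.\tag{13}
$$

**Step 3: Optimality conditions.** Let $\hat f$ be a minimizer. Put $e=\hat f-f^*$, $u_m=\|\hat f_m\|_n$ and $v_m=\|\hat f_m\|_{\mathcal H_m}$. Extend $\Psi$ to $\mathbb R^{2M}$ by evaluating it at positive parts. The extension is finite, convex and nondecreasing.

By the subdifferential chain rule, $\Psi$ has a nonnegative subgradient $(\alpha_m,\gamma_m)_m$ at $(u_m,v_m)_m$ with the following property. On $\mathcal H_m$, the functional $2\langle\varepsilon-e,\cdot\rangle_n$ is a subgradient of $\alpha_m\|\cdot\|_n+\gamma_m\|\cdot\|_{\mathcal H_m}$ at $\hat f_m$. In particular,
$$
2\langle\varepsilon-e,g\rangle_n\le\alpha_m\|g\|_n+\gamma_m\|g\|_{\mathcal H_m}\qquad(g\in\mathcal H_m),\tag{14}
$$
$$
Q_m:=\alpha_mu_m+\gamma_mv_m=2\langle\varepsilon-e,\hat f_m\rangle_n .\tag{15}
$$
Since $d_0\delta^2\ge c\rho_{\rm cvx}$, it suffices to derive a contradiction from
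$$
\|e\|\le0.01\sqrt{d_0}\,\delta .\tag{16}
$$

**Step 4: Some $m'\in S$ has $\gamma_{m'}\ge\gamma_0$ and $Q_{m'}\le C_3\delta^2$.** Let
$$
\omega_m=\sup\{\langle e,g\rangle_n:\ g\in\mathcal H_m,\ \|g\|\le1\}.
$$
The spaces indexed by $S$ are orthogonal, so (11) gives $\sum_{m\in S}\omega_m^2\le2\|e\|^2$. Also $\sum_m\|e_m\|^2\le2\|e\|^2$ by (2). Hence some $m=m'\in S$ has $\omega_m\le0.02\delta$ and $\|e_m\|\le0.02\delta$.

For this index, $\hat f_m=\delta\phi_1+e_m$. Therefore
$$
0<u_m\le1.1\delta,\qquad\langle\hat f_m,\phi_1\rangle_n\ge0.9\delta,\qquad\langle\hat f_m,\phi_1\rangle_{\mathcal H_m}=\langle\hat f_m,\phi_1\rangle>0 .
$$
Both norms are differentiable at $\hat f_m$. The optimality condition in direction $\phi_1$ gives
$$
\frac{\alpha_m}2\le\alpha_m\frac{\langle\hat f_m,\phi_1\rangle_n}{u_m}+\gamma_m\frac{\langle\hat f_m,\phi_1\rangle_{\mathcal H_m}}{v_m}=2\langle\varepsilon-e,\phi_1\rangle_n\le0.06\delta .
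$$
Next take $g$ to be $\sum_{j\le J}z_{j,m}\phi_j$, normalized so that $\|g\|=1$. Then $\langle\varepsilon,g\rangle_n\ge\delta/\sqrt2$ and $\|g\|_{\mathcal H_m}\le J^{1/(2s)}$. By (14),
$$
1.37\delta\le0.13\delta+\gamma_mJ^{1/(2s)},
$$
so $\gamma_m\ge\gamma_0$. Finally, (13) and (15) give $Q_m\le C\delta^2+\gamma_0v_m/2\le C\delta^2+Q_m/2$. This proves the claim and defines $C_3$.

**Step 5: Transfer to the block $B$.** We claim that
$$
Q_m\ge\gamma_0v_m-C_3\delta^2\qquad(m\in B).\tag{17}
$$
In case (i), exchanging the pairs $m$ and $m'$ leaves $\Psi$ unchanged. The subgradient inequality then gives
$$
(\alpha_m-\alpha_{m'})(u_m-u_{m'})+(\gamma_m-\gamma_{m'})(v_m-v_{m'})\ge0 .
$$
Expanding, we get $Q_m+Q_{m'}\ge\gamma_{m'}v_m$, and (17) follows from Step 4.

In case (ii), the subgradient inequality gives, for all $u,v\ge0$,
$$
\lambda\Psi_{m'}(u,v)\ge\alpha_{m'}u+\gamma_{m'}v-Q_{m'}\ge\gamma_0v-C_3\delta^2 .
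$$
Thus $\lambda\in\mathcal T_{m'}$, and $\lambda\in\mathcal T_m$ by (10). Convexity and $\Psi_m(0,0)=0$ give $Q_m\ge\lambda\Psi_m(u_m,v_m)$. This proves (17).

**Step 6: Contradiction.** Let $\hat f_B=\sum_{m\in B}\hat f_m$. By (4), (16) and orthogonality of the blocks, $\|\hat f_B\|\le2\sqrt{d_0}\,\delta$. Hence $\sum_{m\in B}\|\hat f_m\|\le3d_0\delta$. Summing (15) over $B$ and using (11) and (13), we obtain
$$
\sum_{m\in B}Q_m\le Cd_0\delta^2+\tfrac12\gamma_0\sum_{m\in B}v_m .
$$
Together with (17), this gives $\gamma_0\sum_{m\in B}v_m\le C_4d_0\delta^2$.

On the other hand, by (4), the $\phi_D$-coefficients of the $\hat f_m$, $m\in B$, sum to at least $\sqrt{d_0}\,\delta-\sqrt2\|e\|\ge\sqrt{d_0}\,\delta/2$. Therefore
$$
\gamma_0\sum_{m\in B}v_m\ge\tfrac12\gamma_0D^{1/(2s)}\sqrt{d_0}\,\delta\ge\tfrac12C_2^{1/(2s)}d_0\delta^2 .
$$
The two bounds are incompatible when $C_2>(2C_4)^{2s}$. ∎

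## Appendix C: Proof of Theorem 2

Write $\xi_m=\xi(N_m)$ and $\nu_m=N_m^{-1/s}$. For $h\in\mathcal H$ supported in $I_0$, put $\mathcal E_0=\|h-f^*\|^2+\|h-f^*\|_n^2$ and
$$
\mathcal E_1=\mathcal E_0+\sum_{m\in I_0}\big(\xi_m^2+2\xi_m\nu_m^{1/2}\|h_m\|_{\mathcal H_m}\big),\qquad
\mathcal E_2=\mathcal E_0+\sum_{m\in I_0}\big(\xi_m^2+\nu_m\|h_m\|_{\mathcal H_m}^2\big).
$$
Note that $\mathcal E_1\le2\mathcal E_2$. Throughout, $\Delta=\hat f-h$.

**Lemma 6.** *Suppose (8) and (9) hold for the pairs $(m,N_m)$, and $\beta_b\ge\beta$ for $b=16\max_m\xi_m/\min_m\xi_m$. If $\Lambda\mathcal E_1\le c$, then weighted $L_1$-MKL satisfies $\|\hat f-f^*\|^2\le C\mathcal E_1$.*

*Proof.* Let $P_m$ be the $m$th term of (7), including the factor $\kappa$. By (8), $P_m(g)\ge0.99\kappa\xi_m|g|_{m,N_m}$. Fix $\kappa\ge1$ so that $2|\langle\varepsilon,g\rangle_n|\le P_m(g)/2$. Put $P=\sum_mP_m(\Delta_m)$ and $W=\sum_{m\in I_0}\xi_m\|\Delta_m\|$.

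For $m\in I_0$, the triangle inequality gives
$$
P_m(h_m)-P_m(\hat f_m)\le2\kappa\xi_m\big(\|\Delta_m\|_n+\nu_m^{1/2}\|h_m\|_{\mathcal H_m}\big)-P_m(\Delta_m).
$$
By (8), $\|\Delta_m\|_n\le1.01\|\Delta_m\|+\frac18\nu_m^{1/2}\|\Delta_m\|_{\mathcal H_m}$. Comparing the objective at $\hat f$ and at $h$ therefore yields
$$
\|\hat f-f^*\|_n^2+P/4\le\kappa\mathcal E_1+2.02\kappa W .\tag{18}
$$
By (9),
$$
\|\Delta\|^2\le C(\mathcal E_1+W)+C\Lambda(\mathcal E_1+W)^2 .
$$
If $W\le\mathcal E_1$, we are done. Otherwise (18) gives $\sum_m\xi_m\|\Delta_m\|\le16W$. Then $\Delta$ lies in the cone that defines $\beta_b$, and $W\le\mathcal E_1^{1/2}\|\Delta\|/\beta$. Hence $\|\Delta\|^2\le C\mathcal E_1^{1/2}\|\Delta\|+C\Lambda\mathcal E_1\|\Delta\|^2$. For small $c$, this gives $\|\Delta\|^2\le C\mathcal E_1$. ∎

**Lemma 7.** *Suppose (2) holds. Suppose (8) and (9) hold for all pairs with integer $N\ge1$ and $\Lambda\xi(N)^2\le c_0$. If the $N_m$ are positive integers and $\Lambda\mathcal E_2\le c_0$, then nonconvex MKL satisfies $\|\hat f-f^*\|^2\le C\mathcal E_2$.*

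*Proof.* The pair $(h,N)$ is feasible. Let $\hat\Gamma=\Gamma(\hat f,\hat N)$ and $\bar\Gamma=\hat\Gamma+\Gamma(h,N)$. On the union of the two supports put $\bar N_m=\max(\hat N_m,N_m)$, counting an integer as zero if its component vanishes. Then $X=\sum_m\xi(\bar N_m)^2\le\min(\bar\Gamma,2c_0/\Lambda)$. By (2),
$$
\Big(\sum_m\xi(\bar N_m)|\Delta_m|_{m,\bar N_m}\Big)^2\le X\big(\beta^{-2}\|\Delta\|^2+2\bar\Gamma\big).
$$
For small $c_0$, (9) gives $\|\Delta\|^2\le4\|\Delta\|_n^2+\bar\Gamma$. Then (8) gives $2\langle\varepsilon,\Delta\rangle_n\le\frac14\|\Delta\|_n^2+C'\bar\Gamma$, with $C'$ independent of $\kappa$.

Compare the two objective values and use $\|\hat f-f^*\|_n^2\ge\frac12\|\Delta\|_n^2-\|h-f^*\|_n^2$. This gives
$$
\tfrac14\|\Delta\|_n^2+\kappa\hat\Gamma\le2\|h-f^*\|_n^2+\kappa\Gamma(h,N)+C'\bar\Gamma .
$$
Any fixed $\kappa\ge2C'$ yields $\|\Delta\|_n^2+\bar\Gamma\le C\mathcal E_2$, which proves the claim. ∎

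*Proof of Theorem 2.* In each case we construct $(h,N)$, independently of the sample, so that the relevant $\mathcal E_i$ has expectation at most $C\bar\rho$. Markov's inequality and Lemmas 5–7 then give the theorem. Independence ensures that $\mathrm E\|h-f^*\|_n^2=\mathrm E\|h-f^*\|^2$.

(i) Use (3) with $z=d^{1-s}$, so that $\nu_m=d\tau^{1/\theta}$ and $d\xi_m^2=\bar\rho$. Let $h$ keep the coefficients with $\mu_{j,m}^\theta\ge\tau$. Then $\|h-f^*\|^2\le\tau d^2r^2=\rho$. Also $\nu_m^{1/2}\|h_m\|_{\mathcal H_m}\le\sqrt{d\tau}\,[f_m^*]_q$, so
$$
\sum_m\xi_m\nu_m^{1/2}\|h_m\|_{\mathcal H_m}\le\sqrt{\bar\rho\rho}.
$$
Thus $\mathrm E\mathcal E_1\le5\bar\rho$.

(ii) Use (3) with $z=G(d)$. Since $n\rho/d\le N_m\le n\rho$, we have $\xi_m^2\le\bar\rho$ and $\max_m\xi_m/\min_m\xi_m\le\sqrt d$. So Lemmas 5 and 6 apply conditionally on the weights. Moreover, $N_m\ge(\tau K_m)^{-\tilde s}$, so $\nu_m\le(\tau K_m)^{1/\theta}$.

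Take $h$ from Lemma 3 with $w_m=1/d$. The bound in that lemma is at most $3\tau d^2r^2=3\rho$. Since $\mathrm EK_m^{-\tilde s}=G(d)/d$, we also have $\mathrm E\sum_{m\in I_0}N_m\le2n\rho$. Hence $\mathrm E\mathcal E_1\le2\mathrm E\mathcal E_2\le C\bar\rho$.

(iii) If $f^*=0$, take $h=0$. Otherwise use the same $\tau$, and apply Lemma 3 with $w_m=r_m/\sum_lr_l$. Its bound is again at most $3\rho$. Put $N_m=\lceil(\tau K_m)^{-\tilde s}\rceil$. Since $G$ is concave and increasing,
$$
\mathrm E\sum_{m\in I_0}N_m\le d+\tau^{-\tilde s}\sum_{m\in I_0}w_mG(1/w_m)\le d+\tau^{-\tilde s}G(d)=d+n\rho .
$$
So $\mathrm E\mathcal E_2\le C\bar\rho$. For $c_0\le1$, Lemma 7 involves at most $Mn$ pairs, as Lemma 5 requires. Here the $U_m$ enter only the proof. ∎

## Appendix D: Proof of Theorem 4

Use (3) with $z=G(d)$, and put $J=(d\tau)^{-\tilde s}$. By hypothesis, $J$ exceeds a large constant. For $l=0,\dots,\lfloor\log_2d\rfloor$, let level $l$ consist of the next $\lceil2^{l\tilde s}J\rceil$ positive integers. All its members are at most $C2^{l\tilde s}J$.

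The input is a finite array of independent uniform signs $\zeta,\zeta'$. For $j$ in level $l$, put
$$
\phi_{j,m}=\big(\zeta_{j,m}+\zeta'_{j,\lceil m/2^l\rceil}\big)/\sqrt2,\qquad\mu_{j,m}=j^{-1/s}.
$$
These eigenpairs define the kernels. Step 0 of Appendix B gives Assumption 2, and the private signs $\zeta_{j,m}$ give (2) with $\beta^2=1/2$.

At level $l$ there are $\lfloor d/2^l\rfloor$ complete groups $B$ of $2^l$ kernels that share a sign. The functions $\psi_{j,B}=2^{-l}\sum_{m\in B}\phi_{j,m}$ are orthogonal, with squared norms in $[1/2,1]$. Let $Y=\sum_l2^{l(\tilde s-1)}\asymp d^{\tilde s-1}G(d)$. The number of these functions is
$$
A\asymp dJY\asymp n\rho_* .
$$

For $\sigma\in\{0,1\}^A$, define $f_\sigma=an^{-1/2}\sum_{j,B}\sigma_{j,B}\psi_{j,B}$. Each component satisfies
$$
[f_{\sigma,m}]_q^2\le\frac{Ca^2}{n}\sum_l(2^{l\tilde s}J)^{1+1/\tilde s}4^{-l}=\frac{Ca^2JY}{nd\tau}\le C'a^2r^2 .
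$$
Thus $f_\sigma\in\mathcal F_\infty(r)$ for a small constant $a$.

The Varshamov–Gilbert lemma provides at least $2^{A/8}$ strings at mutual Hamming distance at least $A/8$. The corresponding functions have squared distances at least $a^2A/(16n)\asymp\rho_*$. Their sample distributions have pairwise Kullback–Leibler divergence at most $a^2A/2$. By Fano's inequality, every test among them has average error probability at least
$$
1-\frac{a^2A/2+\log2}{(A/8)\log2}.
$$
This is at least $1/2$ when $a$ is small, because $A\ge J$ is large. Rounding an estimator to the nearest of these functions gives such a test, and the theorem follows. ∎
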